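# THE BEST CONSTANT IN THE KERNEL MUTUAL INFORMATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel mutual information (KMI) and the regularised kernel generalised variance (KGV) were proposed as approximate upper bounds, near independence, on the mutual information of a Parzen density estimate. We determine by how much these bounds can fail, for two variables and translation invariant kernels on $\mathbb R^d$. The answer depends on one number $\Phi\ge1$, read from the Gram matrices of the kernel. For regularisation weights $\theta_1,\theta_2$ (the KMI has weights $0,1$), no Parzen window achieves a constant below $(\theta_1+\theta_2\Phi)^2$. This is the infimum over windows under a lower bound on the spectrum, which holds for all Matérn kernels. We have $\Phi=1$ exactly when the kernel obeys Frostman's maximum principle. For the Laplace kernel on the line, and every other resolvent kernel, the KMI bound holds with constant one when the kernel is its own window. Every sample then satisfies the sharp inequality $I\le\log(1+2\,\mathrm{KMI})$. For the Matérn-3/2 kernel on the line, $\Phi=(1+\sqrt5/2)\,e^{(1-\sqrt5)/2}$.

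## 1. INTRODUCTION

Kernel contrast functions are used in independent component analysis because they can be computed from Gram matrices, and are trusted because they resemble the mutual information. Bach and Jordan [3] related their KGV to the mutual information by letting the kernel size shrink. Gretton, Herbrich and Smola [1] kept the size fixed, and derived the KMI as an approximate upper bound on the mutual information of a Parzen estimate. They obtained the regularised KGV from the same derivation, using two weights $\theta_1,\theta_2$, and warned in a footnote that these must be chosen with care.

One step of that derivation is a substitution. A marginal density estimate is bounded below by its minimum over a grid, and this is then replaced by its minimum over the *sample*. The journal version [2] treats the approximate agreement of the two minima as a hypothesis. On the whole line the first is zero, so only the second is of any use. We ask what the substitution costs. Which kernels make it exact, and which weights compensate for it when it is not?

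Later work compares kernel statistics with information in other ways. Normalised covariance operators recover the mean square contingency as the regulariser vanishes [4], and the Hilbert-Schmidt independence criterion gives lower bounds on the mutual information [6]. Bach [5] bounds a smoothed divergence from above, using the von Neumann divergence of covariance operators. We know of no earlier sharp constant for the KMI or the KGV.

We show that the best constant over all windows is $(\theta_1+\theta_2\Phi)^2$, provided the spectrum of the kernel does not decay too quickly. The lower bound needs no such condition. The number $\Phi$ is built from Leinster's magnitude [7]. Meckes [8] studied the related comparison of magnitude with maximum diversity, and the sets on which the two agree. We also borrow classical arguments from potential theory [9, 10] and harmonic analysis [11].

Section 2 states the problem, and Section 3 reduces it to a matrix inequality and defines $\Phi$. Section 4 proves the formula. In Section 5 we characterise the case $\Phi=1$, prove the exact bound for resolvent kernels, and compute $\Phi$ for a smooth kernel.

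## 2. THE PARZEN BOUND: PROBLEM STATEMENT

A *kernel* is an even, continuous, positive definite probability density $k$ on $\mathbb R^d$ whose envelope $\bar k(x):=\sup_{|y|\le1}k(x+y)$ is integrable. Its Fourier transform $\hat k$ is non-negative and integrable, with $\hat k(0)=1$. In particular $k$ vanishes at infinity, and Gram matrices of distinct points are invertible. The reproducing kernel Hilbert space $\mathcal F$ has norm $\|f\|^2=(2\pi)^{-d}\int|\hat f|^2/\hat k$. For a signed measure $\sigma$ we write $\|\sigma\|_k^2:=\iint k(x-y)\,d\sigma(x)\,d\sigma(y)$.

A *window* is any probability density $w$ on $\mathbb R^d$. In [1] the window equals the kernel; we allow them to differ. A sample $(x_l,y_l)_{l\le m}$, in which points may repeat, has the Parzen estimate

$$p(s,t):=\frac1m\sum_l w(s-x_l)\,w(t-y_l),$$

with marginals $p_x,p_y$ and mutual information $I$. The sample is *$\epsilon$-independent* if $|p-p_xp_y|\le\epsilon\,p_xp_y$ everywhere.

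We next describe the contrasts. For a list $x_1,\dots,x_m$, let $K$ be the Gram matrix, let $H:=\mathrm{Id}-m^{-1}\mathbf 1\mathbf 1^\top$, and write $\tilde X:=HXH$. Fix $\theta_1\ge0$ and $\theta_2>0$, and put

$$\nu:=\min_j\sum_lk(x_j-x_l),\qquad B:=\tilde K(\theta_1\tilde K+\theta_2\nu\,\mathrm{Id})^{-1}.$$

Subscripts $x,y$ indicate which half of the sample is used. Let $\gamma_1^2\ge\gamma_2^2\ge\cdots$ be the eigenvalues of $B_xB_y$. Equivalently, the $\gamma_i$ are the singular values of the form $\sum_l(f(x_l)-\bar f)(g(y_l)-\bar g)$ when $f$ is given the squared norm

$$\theta_1\sum_l(f(x_l)-\bar f)^2+\theta_2\nu_x\|f\|^2,\tag{2.1}$$

and likewise for $g$. Here $\bar f,\bar g$ are sample means. We define

$$M_\theta:=-\tfrac12\sum_i\log(1-\gamma_i^2),$$

with $M_\theta=\infty$ if $\gamma_1\ge1$. The choice $\theta=(0,1)$ is the KMI of [1, (4.6)], and $\theta_1>0$ gives the regularised KGV.

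Finally, let $\Lambda_\theta(k,w)$ be the infimum of the constants $C$ for which there is an $\epsilon>0$ such that

$$I\le C\,M_\theta\quad\text{for all $\epsilon$-independent samples, of any size.}$$

Thus $\Lambda_\theta\le1$ is the precise form of the claim that $M_\theta$ is an upper bound near independence. Our problem is to find the smallest value of $\Lambda_\theta$ that a given kernel allows.

## 3. GRAM MATRICES AND THE VOLUME RATIO

We first express the Parzen estimate through a matrix. Given a list, let

$$\phi_l:=\frac{w(\cdot-x_l)}{\big(\sum_jw(\cdot-x_j)\big)^{1/2}},\qquad A_{lj}:=\int\phi_l\phi_j,$$

with $0/0=0$. The matrix $A$ is positive semidefinite and stochastic, so $A\preceq\mathrm{Id}$. Moreover,

$$\frac{p-p_xp_y}{\sqrt{p_xp_y}}(s,t)=\sum_{l,j}H_{lj}\,\phi^x_l(s)\,\phi^y_j(t).$$

The singular values $\rho_i$ of this integral operator are the canonical correlations of the Parzen estimate, and the $\rho_i^2$ are the eigenvalues of $\tilde A_x\tilde A_y$. Hence $\chi^2:=\iint(p-p_xp_y)^2/(p_xp_y)=\sum\rho_i^2$. The Gaussian mutual information used in [1] is $G:=-\frac12\sum\log(1-\rho_i^2)$. Jensen's inequality and Taylor's theorem give

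$$I\le\log(1+\chi^2),\qquad I=\tfrac12\chi^2\,(1+O(\epsilon))\ \text{ for $\epsilon$-independent samples}.\tag{3.1}$$

**Lemma 1 (Reduction to one variable).** *Let $c\in[0,\infty]$ be the least constant such that $\tilde A\preceq cB$ for every list.*

*(a) We have $\Lambda_\theta(k,w)=c^2$.*

*(b) If $c\le1$, then every sample satisfies*

$$\rho_i\le\gamma_i\ \text{ for all }i,\qquad G\le M_\theta,\qquad I\le\log(1+2M_\theta).\tag{3.2}$$

*(c) If $A\preceq c_0K/\nu$ for every list, then $c\le\theta_1+\theta_2c_0$.*

*Proof.* The eigenvalues of a product of two positive semidefinite matrices increase with either factor. Thus $\rho_i\le c\gamma_i$ and $\chi^2\le2c^2M_\theta$. With (3.1), this proves (b) and $\Lambda_\theta\le c^2$.

Conversely, take a list of length $m$ and a rational vector $u\perp\mathbf 1$. For small rational $\tau>0$, form a sample containing $(x_i,x_j)$ exactly $q(1+\tau u_iu_j)$ times, where $q$ clears the denominators. Each marginal is the original list repeated $qm$ times. We have

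$$\frac{p}{p_xp_y}-1=\tau\,r(s)r(t),\qquad r:=\frac{\sum_l u_lw(\cdot-x_l)}{\sum_l w(\cdot-x_l)}.$$

So the sample is $O(\tau)$-independent, and $\chi^2=(\tau u^\top Au/m)^2$.

The form preceding (2.1) equals $q\tau\sum_i u_if(x_i)\sum_j u_jg(x_j)$, and (2.1) is $qm$ times its value for the original list. There is therefore at most one non-zero $\gamma_i$, namely $\tau u^\top Bu/m$. As $\tau\to0$, we get $I/M_\theta\to(u^\top Au/u^\top Bu)^2$. If $u^\top Bu=0$, then $\sum u_l\delta_{x_l}=0$ and $u^\top Au=0$, so such $u$ can be ignored. Density of rational vectors gives (a).

For (c), put $X:=c_0\tilde K/\nu$ and $Y:=(\tilde A+\tau\,\mathrm{Id})/(1+\tau)$. Then $Y\preceq\mathrm{Id}$ and $Y\preceq X+\tau\,\mathrm{Id}$, so

$$(\theta_1+\theta_2c_0)\,Y^{-1}\succeq\theta_1\mathrm{Id}+\theta_2c_0(X+\tau\,\mathrm{Id})^{-1}.$$

Invert, and let $\tau\to0$. ∎

We now introduce the number that governs $c$. The *magnitude* [7, 8] of a finite set $S$ with Gram matrix $K_S$ is

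$$\operatorname{mag}(S):=\mathbf 1^\top K_S^{-1}\mathbf 1=\min\{\|f\|^2:f=1\text{ on }S\}.$$

It may be read as the volume of $S$ seen by the kernel. We define the *volume ratio*

$$\Phi(k):=\sup_{\text{lists}}\ \frac{\nu}{m}\,\operatorname{mag}(S),$$

where $S$ is the set of distinct points in the list. For a true density, the minimum over the support times the volume of the support is at most one, and $\Phi$ measures how far the kernel violates this rule. It does not depend on the kernel size. A single point shows that $\Phi\ge1$.

By homogeneity and continuity, every measure $\mu\ge0$ on a finite set $S$, with zero weights allowed, satisfies

$$\operatorname{mag}(S)\,\min_S(k*\mu)\le\Phi\,\mu(S).\tag{3.3}$$

Suppose next that $T$ is compact, and that $\mu\ge0$ is finitely supported in $T$ with $k*\mu\ge1$ on $T$. Then every finite signed measure $\sigma$ on $T$ satisfies

$$\sigma(T)^2\le\Phi\,\mu(T)\,\|\sigma\|_k^2.\tag{3.4}$$

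For finitely supported $\sigma$, this follows from (3.3) and the Cauchy-Schwarz inequality $\sigma(S)^2\le\operatorname{mag}(S)\|\sigma\|_k^2$. The general case follows by weak approximation.

## 4. THE BEST CONSTANT

The upper bound will use the following condition on the spectrum:

$$\hat k(\xi)\ge e^{-\omega(|\xi|)}\quad\text{for a non-decreasing $\omega$ with }\int_1^\infty\frac{\omega(r)}{r^2}\,dr<\infty.\tag{4.1}$$

It holds whenever $1/\hat k$ is bounded by a polynomial, and so for all Matérn kernels and their tensor products.

**Theorem 2 (Best constant).** *Let $k$ be a kernel on $\mathbb R^d$.*

*(a) Every window satisfies $\Lambda_\theta(k,w)\ge(\theta_1+\theta_2\Phi(k))^2$.*

*(b) If (4.1) holds, then $\Phi(k)<\infty$ and*

$$\inf_w\Lambda_\theta(k,w)=(\theta_1+\theta_2\Phi(k))^2.$$

*If also $\theta_1+\theta_2\Phi(k)<1$, there is a window for which (3.2) holds for every sample.*

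The admissible weights are thus cut off by the line $\theta_1+\theta_2\Phi=1$. This replaces the condition $\theta_1+\theta_2\le1$ of [1].

### 4.1. The lower bound

Fix a list, and put $\varphi:=\nu\operatorname{mag}(S)/m$. Choose $a\in\mathbb R^m$ with $Ka=\mathbf 1$, so that $\mathbf 1^\top a=\operatorname{mag}(S)$. Set

$$v:=(\theta_1K+\theta_2\nu\,\mathrm{Id})\,a,\qquad\text{so that}\qquad\mathbf 1^\top v=m(\theta_1+\theta_2\varphi).$$

Append to the list its translate by $t$, and test the doubled list on $u:=(v,-v)$. Mark its matrices with the subscript $t$.

As $|t|\to\infty$, the Gram matrix tends to $K\oplus K$ and the minimal row sum tends to $\nu$. Centring does not affect vectors of the form $(v,-v)$, so

$$u^\top B_tu\to2v^\top K(\theta_1K+\theta_2\nu\,\mathrm{Id})^{-1}v=2\,\mathbf 1^\top v.$$

Now $u^\top A_tu=\int f^2/h$, where $f$ is the $u$-weighted sum of the translated windows and $h$ is their plain sum. Over the ball of radius $|t|/2$ about the origin, the integrals of $f$ and $h$ tend to $\mathbf 1^\top v$ and $m$. Over its complement they tend to $-\mathbf 1^\top v$ and $m$. The Cauchy-Schwarz inequality on each region gives

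$$\liminf u^\top A_tu\ge2(\mathbf 1^\top v)^2/m.$$

Hence $c\ge\theta_1+\theta_2\varphi$, and Lemma 1(a) proves part (a). ∎

The argument uses only which of two distant clusters a point belongs to, and no window can erase that information.

### 4.2. The upper bound

We must show that nothing worse can happen when the window is suitably wide. By Lemma 1, it suffices to prove that $\Phi<\infty$ and to find, for each $c_0>\Phi$, a window with $A\preceq c_0K/\nu$ for all lists.

Given a list, let $\mu:=\nu^{-1}\sum\delta_{x_l}$, so that $k*\mu\ge1$ on $S$. The required inequality is

$$\int\frac{(w*\sigma)^2}{w*\mu}\le c_0\|\sigma\|_k^2\quad\text{for all signed $\sigma$ on }S.\tag{4.2}$$

Write $S^\delta$ for the closed $\delta$-neighbourhood of $S$. None of the choices below depends on the list.

*Step 1: a mollifier.* For every $\delta\in(0,\frac12]$ there is a bounded probability density $\psi$, supported in the ball of radius $\delta$, with

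$$|\hat\psi|^2\le C_\psi\hat k.\tag{4.3}$$

This is Ingham's construction [11]. Put $r_n:=\inf\{r\ge1:\omega(r)\ge n\}$. Then $\sum_{n\ge1} r_n^{-1}\le\int_1^\infty\omega(r)r^{-2}dr<\infty$. Let $\psi$ be the convolution of the uniform densities on the centred cubes of half-side $e\sqrt d/r_n$, for $n\ge n_0$, with $n_0$ large enough to confine the support. If $|\xi|\ge1$, each factor of $\hat\psi(\xi)$ with $n\le\omega(|\xi|)$ has modulus at most $1/e$. Thus $|\hat\psi(\xi)|\le e^{n_0-\omega(|\xi|)}$, which gives (4.3).

The function $\psi*1_{S^\delta}$ equals one on $S$, so (4.3) gives $\operatorname{mag}(S)\le C_\psi\operatorname{vol}(S^\delta)$. Since $\bar k*\mu\ge1$ on $S^\delta$, we have $\operatorname{vol}(S^\delta)\le(m/\nu)\int\bar k$. Therefore $\Phi\le C_\psi\int\bar k<\infty$.

*Step 2: localising $\mu$.* Fix $\varepsilon\in(0,\frac12)$. Choose $r\le1$ such that $k\ge k(0)/2$ on the ball of radius $r$. Let $V$ be the volume of a ball of radius $r/2$, and put $C_k:=2/(k(0)V)$. Define

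$$o_\delta(x):=\sup\{|k(y)-k(y')|:|y-x|\le\tfrac12,\ |y-y'|\le\delta\}.$$

We have $o_\delta\le\bar k$, and $o_\delta\to0$ pointwise. We may therefore fix $\delta$ with $C_k\int o_\delta\le\varepsilon^2$, and then fix $\psi$.

Let $Q$ be a closed centred cube, let $Q^+$ be its $\frac12$-neighbourhood, and set

$$b(z):=\frac{1_Q(z)}{1-\varepsilon}+\frac{C_k}{\varepsilon}\int_{Q^+}\big[o_\delta(z+x)+\bar k(z+x)\,1_{z\notin Q}\big]\,dx.$$

The integral over $z$ and $x$ of the term involving $\bar k$ is $\int\bar k(y)\operatorname{vol}(Q^+\setminus(y+Q))\,dy$. By dominated convergence this is $o(\operatorname{vol}Q)$ as $Q$ grows. For large $Q$, then,

$$\int b\le(1+4\varepsilon)\operatorname{vol}Q.\tag{4.4}$$

We claim that each set $T_t:=S^\delta\cap(t+Q)$ carries a finitely supported $\mu_t\ge0$ with

$$k*\mu_t\ge1\text{ on }T_t,\qquad\mu_t(T_t)\le b*\mu(t).\tag{4.5}$$

Let $\mu'$ be the restriction of $\mu$ to $t+Q$. Call $x\in T_t$ *deficient* if $k*\mu'(x)<1-\varepsilon$. Such an $x$ lies within $\delta$ of a point where $k*\mu\ge1$. Comparing the two potentials shows that

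$$E(x'):=\sum_y\mu(\{y\})\big[o_\delta(x'-y)+\bar k(x'-y)\,1_{y\notin t+Q}\big]>\varepsilon$$

whenever $|x'-x|\le r/2$.

Take a maximal $r$-separated set $Z$ of deficient points. The open balls of radius $r/2$ about its points are disjoint and lie in $t+Q^+$, so $\varepsilon V\,\#Z\le\int_{t+Q^+}E$. The measure

$$\mu_t:=\frac{\mu'}{1-\varepsilon}+\frac2{k(0)}\sum_{x\in Z}\delta_x$$

then satisfies (4.5).

*Step 3: localising $\sigma$.* Put $\sigma':=\psi*\sigma$, which is supported in $S^\delta$. Let $\Delta(z):=\operatorname{vol}(Q\cap(z+Q))/\operatorname{vol}Q$. Fubini's theorem gives

$$\int\|1_{t+Q}\,\sigma'\|_k^2\,dt=\operatorname{vol}Q\iint(k\Delta)(x-y)\,\sigma'(x)\sigma'(y)\,dx\,dy.$$

The Fourier transform of $k\Delta$ is at most $\hat k+\eta$, where $\eta:=\int k(1-\Delta)$ tends to zero as $Q$ grows. Fix $Q$ so large that (4.4) holds and $\eta C_\psi\le\varepsilon$. By (4.3) and $|\hat\psi|\le1$, the last display is at most $(1+\varepsilon)\operatorname{vol}Q\,\|\sigma\|_k^2$.

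Let $\zeta:=\psi*1_Q/\operatorname{vol}Q$ and $\beta:=b/\int b$. Both are probability densities. Apply (3.4) on $T_t$ to $\mu_t$ and $1_{t+Q}\sigma'$. This gives

$$(\operatorname{vol}Q)^2\,(\zeta*\sigma)(t)^2\le\Phi\cdot(b*\mu)(t)\cdot\|1_{t+Q}\,\sigma'\|_k^2.$$

Dividing by $b*\mu$ and integrating, we obtain

$$\int\frac{(\zeta*\sigma)^2}{\beta*\mu}\le(1+4\varepsilon)(1+\varepsilon)\,\Phi\,\|\sigma\|_k^2.\tag{4.6}$$

*Step 4: the window.* The numerator and denominator of (4.6) are smoothed differently. We remove the difference with a geometric series, in the manner of Rubio de Francia's iteration for weights. Put $\lambda:=1/(1+\varepsilon)$, let $v_0$ be the probability density proportional to $e^{-\kappa|x|}$, and define

$$v:=v_0*\sum_{n\ge0}(1-\lambda)\lambda^n\beta^{*n},\qquad w:=v*\zeta.$$

Then $v*\beta\le(1+\varepsilon)v$. Also $v(x-y)\ge e^{-\kappa|y|}v(x)$, and $\zeta$ has compact support, so $v\le(1+\varepsilon)w$ for small $\kappa$. By the Cauchy-Schwarz inequality,

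$$(w*\sigma)^2\le(v*\beta*\mu)\cdot\Big(v*\frac{(\zeta*\sigma)^2}{\beta*\mu}\Big)\le(1+\varepsilon)^2\,(w*\mu)\cdot\Big(v*\frac{(\zeta*\sigma)^2}{\beta*\mu}\Big).$$

With (4.6), this gives (4.2) for $c_0=(1+4\varepsilon)(1+\varepsilon)^3\Phi$. Since $\varepsilon$ is arbitrary, Theorem 2 is proved. ∎

## 5. RESULTS FOR PARTICULAR KERNELS

### 5.1. The maximum principle

A kernel obeys *Frostman's maximum principle* if, for every finitely supported $\mu\ge0$, the potential $k*\mu$ attains its maximum on the support of $\mu$. The link between this principle and non-negative equilibrium weights is classical [9], and we include the short argument.

**Theorem 3 (Kernels with no loss).** *We have $\Phi(k)=1$ if and only if $k$ obeys the maximum principle. The principle holds if $d=1$ and $k$ is convex on $(0,\infty)$. It fails if $d=1$ and $k$ is differentiable at zero, and it fails for every kernel if $d\ge2$.*

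*Proof.* For finite $S$, let $a$ minimise $a^\top K_Sa-2\cdot\mathbf 1^\top a$ over $a\ge0$. Then $K_Sa\ge\mathbf 1$, with equality on the support of $a$, and the minimum is $-\mathbf 1^\top a$. The unconstrained minimum is $-\operatorname{mag}(S)$, attained only at $a_S:=K_S^{-1}\mathbf 1$.

If the principle holds, then $K_Sa=\mathbf 1$. The multiplicity vector $\mu$ of any list on $S$ then satisfies $\nu\operatorname{mag}(S)\le a^\top K_S\mu=m$. Thus $\Phi=1$.

Conversely, let $\Phi=1$. Then (3.3) gives $\operatorname{mag}(S)\le\mathbf 1^\top a$, so the two minima agree and $a_S\ge0$ for every $S$. By block inversion, the weight of $x\notin S$ in $a_{S\cup\{x\}}$ is a positive multiple of $1-k*a_S(x)$. Hence $k*a_S\le1$ everywhere. Now consider the bounded polytope $\{\mu\ge0:K_S\mu\le\mathbf 1\}$. Each vertex either equals $a_S$ or has a zero coordinate. Induction on $\#S$ shows that $k*\mu\le1$ everywhere for each vertex, and so for the whole polytope. This is the principle.

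If $k$ is convex on $(0,\infty)$, a potential is convex between consecutive atoms and decreases away from the outermost ones. The principle follows.

For the negative statements, fix a unit vector $e$ and let $k_e(s):=\int_{e^\perp}k(se+y)\,dy$. This is an even, continuous probability density with Fourier transform $\hat k(re)$. By approximation, the principle extends to measures on compact sets. Apply it to surface measure on two discs of radius $R$, perpendicular to $e$ and centred at $\pm he$. When $d=1$, use two points. The potential on the discs is at most $k_e(0)+k_e(2h)$, while at the origin it tends to $2k_e(h)$ as $R\to\infty$.

Thus $g:=k_e(0)-k_e\ge0$ satisfies $g(2h)\le2g(h)$. If $k_e$ is differentiable at zero, then $g(h)\le2^ng(2^{-n}h)\to0$. This makes $k_e$ constant, which is impossible.

If $d\ge2$, polar coordinates show that $\int|r|^{d-1}\hat k(re)\,dr<\infty$ for almost every $e$. For such $e$, the function $k_e$ is continuously differentiable. ∎

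Under (4.1), therefore, the KMI is an upper bound near independence, up to factors arbitrarily close to one, exactly when the maximum principle holds.

Product lists show that $\Phi(k\otimes k')\ge\Phi(k)\Phi(k')$. Since $\Phi(k\otimes k)>1$, the volume ratio of the $d$-fold product of any kernel on the line is at least exponential in $d$.

### 5.2. Resolvent kernels

The window of Section 4 is much wider than the kernel. We now give a class in which the original choice $w=k$ is already optimal. Call a kernel on $\mathbb R$ a *resolvent kernel* if

$$1/\hat k(\xi)=1+\alpha\xi^2+\int(1-\cos\xi y)\,\Pi(dy),\tag{5.1}$$

where $\alpha\ge0$ and $\Pi$ is a Lévy measure. Such a $k$ is the density of a symmetric Lévy process at an independent exponential time.

Condition (5.1) holds whenever $1/\hat k$ is a Bernstein function of $\xi^2$. This covers the Matérn kernels $\hat k=(1+\xi^2)^{-s}$ with $\frac12<s\le1$, of which $s=1$ is the Laplace kernel. It also covers all kernels that are mixtures of Laplace densities, since the reciprocal of a non-zero Stieltjes function is a Bernstein function [12, Theorem 7.3].

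**Theorem 4 (Exact bound).** *Let $k$ be a resolvent kernel and let $w=k$. Then $\Lambda_\theta=(\theta_1+\theta_2)^2$. If $\theta_1+\theta_2\le1$, every sample satisfies (3.2). If $\theta_1+\theta_2=1$, then for each $M>0$ there are samples with $M_\theta\to M$ and $I\to\log(1+2M)$.*

*Proof.* By (5.1),

$$\|f\|^2=\int f^2+\alpha\int f'^2+\tfrac12\iint(f(x+y)-f(x))^2\,dx\,\Pi(dy).$$

Replacing $f$ by $|f|$ does not increase this norm. Given a list with distinct points $z_j$, let $h_j$ be the function of least norm with $h_j(z_i)=\delta_{ij}$. The function $|h_j|$ has the same values on $S$, so uniqueness gives $h_j\ge0$. This is the argument of Beurling and Deny [10].

Every $f$ in the span of the $k(\cdot-z_j)$ equals $\sum f(z_j)h_j$. In particular, $P:=\sum_lk(\cdot-x_l)$ satisfies $P\ge\nu\sum h_j$ on the whole line. For $f=\sum u_lk(\cdot-x_l)$, the Cauchy-Schwarz inequality gives $f^2\le(P/\nu)\sum h_jf(z_j)^2$. Hence

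$$u^\top Au=\int\frac{f^2}P\le\frac1\nu\sum_ja_jf(z_j)^2,\qquad a_j:=\int h_j\ge0.$$

Integrating $k(\cdot-z_i)=\sum_j(K_S)_{ij}h_j$ shows that $K_S\operatorname{diag}(a)$ is stochastic. Its spectral radius is one, so $\operatorname{diag}(a)\preceq K_S^{-1}$. Therefore $\sum a_jf(z_j)^2\le\|f\|^2=u^\top Ku$, and $A\preceq K/\nu$. Lemma 1 and Theorem 2(a) give the first two claims.

For the last claim, take $D\subset\mathbb Z_n$ and the sample $\{(it,jt):0\le i,j<n,\ i-j\in D\}$. Let $t\to\infty$. By data processing in both directions, $I$ tends to the mutual information of the labels $(i,j)$, which is $\log(n/\#D)$.

The matrices $B_x,B_y$ tend to the projections onto centred functions of $i$ and of $j$. So the $\gamma$'s tend to the numbers

$$\Big|\sum_{j\in D}e^{2\pi\mathrm ijr/n}\Big|\Big/\#D,\qquad 1\le r<n,$$

whose squares sum to $n/\#D-1$. Include each element in $D$ independently with probability $1/(1+2M)$. By Hoeffding's inequality, as $n\to\infty$ the largest of these numbers tends to zero and $n/\#D\to1+2M$, in probability. Thus $M_\theta\to M$ and $I\to\log(1+2M)$ along suitable samples. ∎

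Matérn kernels with $s>1$ are differentiable. Within the Matérn family on the line, then, the KMI is an upper bound near independence exactly up to the Laplace kernel.

### 5.3. Smooth kernels

We next evaluate the loss for the Matérn-3/2 kernel $k(t)=\frac14(1+|t|)e^{-|t|}$, for which $\|f\|^2=\int(f^2+2f'^2+f''^2)$.

**Theorem 5 (Matérn-3/2).** *For this kernel, $\Phi(k)$ equals*

$$\Phi_0:=\max_{x\ge0}\,2(x+2)k(x)=\Big(1+\frac{\sqrt5}2\Big)e^{(1-\sqrt5)/2}=1.1416\ldots$$

*Proof.* For a finite union $T$ of compact intervals, let $e_T$ be the decaying $C^1$ function that equals one on $T$, has zero slope on its boundary, and solves $(1-\partial^2)^2e_T=0$ off $T$. Integration by parts against $e_T-1$ shows that $\|e_T\|^2=\int e_T$.

If $T=[-x,x]$ with $x>0$, then $e_T$ is the function of least norm equal to one on $T$. At distance $z$ from $T$ it equals $(1+z)e^{-z}$, so $\|e_T\|^2=2x+4$. By weak compactness, this is the supremum of the magnitudes of finite subsets of $T$. Taking $\mu=\delta_0$ in (3.3) gives $\Phi\ge(2x+4)k(x)$, which is largest at $x=(\sqrt5-1)/2$.

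For the converse, take a list and put $P:=\nu^{-1}\sum k(\cdot-x_l)$. The set $T:=\{P\ge1\}$ contains $S$. It is a finite union of compact intervals, since $P$ is piecewise an exponential polynomial. As $\int P=m/\nu$, it suffices to prove

$$\int\big(P-(1-c_1)e_T\big)\ge0,\qquad c_1:=1-1/\Phi_0.\tag{5.2}$$

At each endpoint of a component, $P=1$ and $s:=|P'|<1$. Write $s=x/(1+x)$. A single point counts as two endpoints with $s=0$.

*The gaps.* Off $T$, the function $P$ solves the same equation as $e_T$. Consider a gap of length $L$ with end slopes $s,s'$. The even solutions about its midpoint are $\cosh t$ and $t\sinh t$, and using these we find $\int e_T=U$ and $\int P=U-W(s+s')$, where

$$U=\frac{4(\cosh L-1)}{\sinh L+L},\qquad W=\frac{\sinh L-L}{\sinh L+L}\in[0,1].$$

Since $e^{-L}\ge1-L$, we have $U\ge4W$. The gap thus contributes to (5.2) at least $W(2c_1-s)$ for each of its endpoints. On an unbounded gap, $\int e_T=2$ and $\int P=2-s$, which gives the same expression with $W=1$.

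*The components.* Direct differentiation shows that $(\partial-1)^2k\ge0$, so $g:=(\partial-1)^2P\ge0$. Placing a left endpoint at the origin, we have for $0\le t\le x$

$$P(t)=\frac{k(x-t)}{k(x)}+\int_0^t(t-y)e^{t-y}g(y)\,dy.$$

Thus $P$ increases strictly on $[0,x]$, and this zone lies in the component. By symmetry, $P$ decreases strictly on the corresponding zone at the right endpoint, so the two zones do not overlap. The integrand of (5.2) is non-negative on $T$, and each zone contributes at least

$$J:=\frac1{k(x)}\int_0^xk-(1-c_1)x\ \ge0.$$

Using $\int_0^\infty k=\frac12$ and $\int_x^\infty k=(2-s)k(x)$, we get

$$J+(2c_1-s)=\frac1{2k(x)}-\frac{x+2}{\Phi_0}\ge0.$$

Hence $J+W(2c_1-s)\ge0$ for all $W\in[0,1]$. Summing over the endpoints proves (5.2). ∎

Finally, $\Phi=\infty$ whenever $\int e^{\eta|\xi|}\hat k<\infty$ for some $\eta>0$, as for the Gaussian kernel. Otherwise (3.3), with $\mu=\delta_0$, would bound the magnitudes of all finite subsets of a small ball. Weak compactness would then give an $f\in\mathcal F$ equal to one on that ball. But such an $f$ is real analytic and vanishes at infinity. For the Gaussian kernel, the absence of such functions is known [13].

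**Table 1.** The best constant for the KMI. All rows but the last two are on the line.

| Kernel | $\Phi$ | $\inf_w\Lambda$ |
|---|---|---|
| Laplace, and all resolvent kernels | $1$ | $1$, attained at $w=k$ |
| Convex on $(0,\infty)$, with (4.1) | $1$ | $1$ |
| Matérn-3/2 | $1.1416\ldots$ | $1.3033\ldots$ |
| Any kernel with $d\ge2$ | $>1$ | $>1$ |
| Gaussian, any $d$ | $\infty$ | $\infty$ |

## 6. CONCLUSIONS

Replacing the minimum of a density estimate by its minimum over the sample has an exact price. Under (4.1), the KMI must be multiplied by $\Phi^2$ to bound the Parzen mutual information near independence with the best windows. The regularised KGV avoids this price when $\theta_1+\theta_2\Phi<1$, and cannot when $\theta_1+\theta_2\Phi>1$. For the Laplace kernel on the line there is no price, and the bound extends sharply to every sample.

These are worst case statements about two variables, with the normalisation of [1] and windows on all of $\mathbb R^d$. Outside the resolvent class, we do not know in general when the infimum over windows is attained, or the constant for the choice $w=k$.
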